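# A Vanishing Concave Term Makes Successive Convexification Quadratically Convergent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected convergence theory of `SCvx` in Luo et al. [7] needs as many active constraints as there are discretized controls. Discretization can destroy this property even for bang-bang problems. We ask whether the discretization can be chosen to enforce it, and show that it can for control-affine problems with control bounds and terminal constraints. After a concave term of the order of the mesh size is added to the cost, every local minimizer has the required number of active constraints and is sharp. For almost every choice of the weights in this term, `SCvx` with a 1-norm trust region on the controls and extreme-point subproblem solutions terminates or converges Q-quadratically from every initial guess. Nothing is assumed about the solutions of the control problem.

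## 1 Introduction

This note shows how to build the most restrictive hypothesis in the theory of `SCvx` into the discretization. The algorithm, due to Mao et al. [8], minimizes an exact penalty function for a discrete-time optimal control problem by solving linearized subproblems in a trust region. It uses first derivatives only.

Luo et al. [7] found errors in the original proof that the whole sequence of iterates converges. They gave a new proof, which also yields a superlinear rate, for a limit point satisfying the linear independence constraint qualification (LICQ), strict complementarity, and a *binding requirement*: at least $n_u(N-1)$ constraints must be active, one for each discretized control. They close by observing that, because of discretization, even a bang-bang principle does not guarantee this count. But the user chooses the discretization. Is there a consistent one for which the binding requirement always holds?

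The fast rates that we know of for methods of this type all assume some form of sharpness at the solution. This is so for Zhang [13], who analyzed the method of Zhang et al. [14], and for Burke and Ferris [1], who use weak sharp minima and a regularity condition. Messerer et al. [9] and Kiessling et al. [5] obtain local quadratic convergence when the active constraints fully determine the solution. These results give no way to bring that situation about.

We answer the question for control-affine systems with controls in a box and $p$ terminal constraints. On a mesh of size $h$, we add

$$\frac{h^2}{2}\sum_j K_j(1-u_j^2)$$

to the cost, where the weights $K_j$ are at least an explicit constant $K_*$ that does not depend on the mesh. For bounded weights this term is $O(h)$. The dynamics, the constraints and the size of the subproblems are unchanged.

Every local minimizer is then sharp and meets the binding requirement (Theorem 4). Every stationary point satisfies the first-order conditions of the unmodified problem up to $O(h)$ (Proposition 5). For almost all weights, every run that does not stop at a stationary point converges Q-quadratically, and for almost all terminal targets its limit is a local minimizer (Theorem 10). The original problem may have singular arcs or nonisolated solutions, and the rate needs no constraint qualification.

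Concave penalties that drive variables to their bounds go back to Raghavachari [11], and Sager et al. [12] use them in mixed-integer optimal control. For linear dynamics, bounds on the number of exceptional controls follow from counting arguments; see Luo, Echigo and Açıkmeşe [6] for such a result in lossless convexification. The new point here is the scale of the penalty. Making the whole problem concave can require weights of order $1/h$, and then the added term does not vanish. Bounded weights give concavity only along steps that change few controls. We show that this is enough, because a 1-norm trust region produces such steps.

Our rate is asymptotic on a fixed mesh. Bounding the number of iterations before the quadratic phase, as a function of $h$, is left for future work.

## 2 The Modified Discretization and Its Limits

Let $h=T/(N-1)$ and $n=n_u(N-1)$. With $x_1$ given, consider:

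$$
\begin{aligned}
\text{minimize}\quad & g_0(x_N)\\
\text{subject to}\quad & x_{i+1}=f_i(x_i,u_i),\quad u_i\in[-1,1]^{n_u}, && i=1,\dots,N-1,\\
& g_l(x_N)=b_l\ \text{ or }\ g_l(x_N)\le b_l, && l=1,\dots,p.
\end{aligned}\tag{1}
$$

The index $i$ refers to a time node and $j$ to one of the $n$ scalar entries of $u$. We write $|\cdot|$ for the 1-norm and its induced matrix norm, $\#$ for cardinality, and $\nabla$ for the Jacobian. Put $g=(g_0,\dots,g_p)$, $A_i=\partial_xf_i$ and $B_i=\partial_uf_i$.

**Assumption 1.** There is $M\ge1$, independent of $h$, such that $\nabla g$ is bounded by $M$ and $M$-Lipschitz, and, on $\mathbb R^{n_x}\times[-1,1]^{n_u}$,

$$
\begin{aligned}
|A_i|&\le 1+Mh, & |A_i(x,u)-A_i(x',u')|&\le Mh\,(|x-x'|+|u-u'|),\\
|B_i|&\le Mh, & |B_i(x,u)-B_i(x',u')|&\le Mh\,(|x-x'|+h|u-u'|).
\end{aligned}
$$

Suppose $\dot x=X_0(t,x)+X(t,x)u$, where $X$ is bounded and $X_0,X$ have bounded Lipschitz derivatives in $x$. The bounds on $A_i$ and $B_i$ are then immediate for Euler's method. For the exact flow with piecewise constant controls, they follow from Gronwall's inequality applied to the variational equations. The extra factor $h$ in the last bound reflects that the system is affine in $u$. Global bounds can be arranged by cutting off the data outside a bounded reachable set. Running costs that are affine in $u$ can be appended as a state.

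Let $z=(x,u)$ range over $Z=\mathbb R^{n_x(N-1)}\times[-1,1]^n$, and let $c_i(z)=x_{i+1}-f_i(x_i,u_i)$ be the defects. The usual penalty function is $J_0=\psi\circ G$, where

$$G(z)=(g(x_N),c(z)),\qquad \psi(y,v)=y_0+\tau\sum_{l=1}^pP_l(y_l-b_l)+\lambda|v|.$$

Here $P_l=|\cdot|$ for an equality and $P_l=\max(0,\cdot)$ for an inequality. We minimize instead

$$J(z)=J_0(z)+R(u),\qquad R(u)=\frac{h^2}{2}\sum_{j=1}^nK_j(1-u_j^2).\tag{2}$$

Throughout, Assumption 1 holds and, with $a=e^{MT}$ and $\Lambda=\lambda M(1+T)$,

$$\tau\ge1,\qquad\lambda>\tau Ma,\qquad 2aMh\le1,\tag{3}$$

$$K_j\ge K_*:=1+8(p+1)\Lambda a^2M^2\quad\text{for all }j.\tag{4}$$

For a step $d=(\xi,w)$, with $\xi_1=0$ and $\|\xi\|_\infty=\max_i|\xi_i|$, the model is

$$L(z;d)=\psi(G(z)+\nabla G(z)d)+R(u)+\nabla R(u)w.$$

The subproblem at $(z,r)$ is the linear program

$$\min\ L(z;d)\quad\text{subject to}\quad z+d\in Z,\quad \|d\|:=\max(\|\xi\|_\infty,|w|)\le r.\tag{5}$$

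A *trial step* is any extreme point of the solution set of (5). This is no restriction when the solution is unique, and otherwise the lexicographically smallest solution will do.

At $z^k$, `SCvx` computes a trial step $d$ and the predicted decrease $\Delta L=J(z^k)-L(z^k;d)$. We stop if $\Delta L=0$. Otherwise let $\rho=(J(z^k)-J(z^k+d))/\Delta L$. If $\rho<\rho_0$, where $0<\rho_0<1$, the step is rejected and (5) is solved again with radius $r/\alpha$, where $\alpha>1$. If $\rho\ge\rho_0$, then $z^{k+1}=z^k+d$, and we denote the accepted quantities by $d^k,r^k,\Delta L^k,\rho^k$.

After an acceptance, Mao et al. [8] divide the radius by $\alpha$, keep it, or multiply it by $\beta>1$, and then raise it to a floor $r_l>0$ if necessary. Our proofs use only the floor.

Let $F(u)=\{j:|u_j|<1\}$ be the set of unsaturated controls, and let $I(z)=\{l\ge1:g_l(x_N)=b_l\}$. Exactly $n-\#F(u)+\#I(z)$ control bounds and terminal constraints are active, so the binding requirement reads:

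$$\#F(u)\le\#I(z).\tag{6}$$

The following examples explain the choices made above. In each, $T=1$, the control is scalar, the initial state is zero, and the dynamics are integrated exactly. The runs start with zero defects, which stay zero by (8) below. They use $\alpha=\beta=2$, $\rho_0\le1/4$, $r_l=1$ and initial radius $1$.

- **Some modification is needed.** Let $\dot x=u$ and $\dot y=(t-\frac12)u$, with cost $\frac12x(1)^2+y(1)$. The optimal control is bang-bang with one switch. On $2m+1$ cells labeled $j=-m,\dots,m$, the cost is
$$h^2\Big(\tfrac12\big(\textstyle\sum_ju_j\big)^2+\sum_j j\,u_j\Big),$$
with minimizer $u_j^*=-\operatorname{sign}j$. Run `SCvx` on $J_0$, starting from $u^*$ with $u_0$ changed to $1/3$. Only $u_0$ moves, and a step of length $\ell$ has ratio $1-\ell/(2|u_0|)$. When $|u_0|=2^{-k}/3$, the radii $1,\dots,2^{-k}$ are rejected and $2^{-k-1}$ is accepted. Hence $u_0^k=\frac13(-\frac12)^k$, and convergence is only linear.

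- **The order $h^2$ per control cannot be reduced.** In the same problem, add any continuous terms $R_j(u_j)$ with $|R_j|<h^2/4$. Consider a vertex of the box that differs from $u^*$ in $s$ entries besides $j=0$. Since $\sum_j u_j$ is odd, its original cost exceeds that of $u^*$ by at least $(\frac12+2s)h^2$. The added terms recover less than $\frac12(s+1)h^2$. Thus (6) fails at every global minimizer.

- **No other $q$-norm works.** Replace $|w|$ in (5) by $\|w\|_q$, with $1<q\le\infty$. Let $\dot x=u$ with cost $\frac12x(1)^2$, and take any weights with $\max_jK_j<n$. At points with zero defects, $J$ is a constant plus $\frac12u^\top Hu$, where $H=h^2(\mathbf 1\mathbf 1^\top-\operatorname{diag}K)$. For $q<\infty$, let $v$ maximize $v^\top Hv$ on the unit $q$-ball. For $q=\infty$, let $v=\mathbf 1$. In both cases $v^\top Hv>0$, and $v$ is the unique maximizer of $w\mapsto w^\top Hv$ on that ball. Starting from $v/3$, the computation in the first example gives $u^k=\frac13(-\frac12)^kv$. The iterates converge linearly to a point with no active control bound.

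- **Constraints at every node cannot be allowed in general.** Let $\dot x=u$ and $\dot y=x$, with cost $\frac12x(1)^2$, and impose $2y(t)=t\,x(t)$ at all nodes. This says $\sum_{j=1}^m(m+1-2j)u_j=0$ for $m\le n$, which holds exactly when $u$ is constant. The feasible set is a segment on which the cost is $\frac12u_1^2$. After adding any differentiable function of absolute value below $1/4$, the global minimizers remain interior to the segment, so they are not sharp.

## 3 Proof of the Binding Requirement

A point $\bar z\in Z$ is *stationary* if $L(\bar z;d)\ge J(\bar z)$ whenever $\bar z+d\in Z$. The model $L(\bar z;\cdot)$ is convex and piecewise affine, and its directional derivative at $0$ is $J'(\bar z;\cdot)$. So stationarity means $J'(\bar z;d)\ge0$ for all feasible directions $d$. We call a feasible direction *critical* if equality holds. In particular, a step $d$ with $\bar z+d\in Z$ and $L(\bar z;d)\le J(\bar z)$ is critical.

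We first collect the estimates that follow from Assumption 1. Define

$$[d]=\|\xi\|_\infty+h|w|,\qquad \Theta(d)=\Lambda[d]^2-h^2\sum_jK_jw_j^2.$$

Given $z$ and $d=(\xi,w)$, let $d^\circ=(\xi^\circ,w)$ be the unique step with the same control part and $c(z)+\nabla c(z)d^\circ=0$. The constant $C$ below, and the constants in $O(\cdot)$ in Section 4, may depend on the mesh and the weights.

**Lemma 2.** *Let $z,z'\in Z$. For every step $d$,*

$$\|\xi\|_\infty\le a\,(Mh|w|+|\nabla c(z)d|),\tag{7}$$

$$L(z;d)\ge L(z;d^\circ)+(\lambda-\tau Ma)\,|c(z)+\nabla c(z)d|,\tag{8}$$

$$\lambda\,|(\nabla G(z')-\nabla G(z))d|\le\Lambda\,[z'-z]\,[d].\tag{9}$$

*If $z+d\in Z$, then*

$$J(z+d)\le L(z;d)+\tfrac12\Theta(d),\qquad|J(z+d)-L(z;d)|\le C\|d\|^2.\tag{10}$$

*For every index set $S$ with $\#S\le p+1$,*

$$\Theta(d)\le-h^2\|w\|_2^2+2\Lambda\,\big(|w_{S^c}|+a|\nabla c(z)d|\big)^2.\tag{11}$$

*In particular, $\Theta(d)<0$ if $d\ne0$, $\nabla c(z)d=0$, and $w$ has at most $p+1$ nonzero entries.*

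*Proof.* Inequality (7) follows from $\xi_{i+1}=A_i\xi_i+B_iw_i+(\nabla c(z)d)_i$ and $(1+Mh)^{N-1}\le a$.

Let $v=c(z)+\nabla c(z)d$. Applying (7) to $d-d^\circ$ gives $|\xi_N-\xi_N^\circ|\le a|v|$. Passing from $d$ to $d^\circ$ therefore raises the terminal terms of $L$ by at most $\tau Ma|v|$, and it removes $\lambda|v|$. This is (8).

With $z'-z=(\xi',w')$, Assumption 1 bounds $|(\nabla G(z')-\nabla G(z))d|$ by

$$M|\xi_N'||\xi_N|+Mh\sum_i\Big((|\xi_i'|+|w_i'|)|\xi_i|+(|\xi_i'|+h|w_i'|)|w_i|\Big)\le M(1+T)[z'-z][d].$$

This is (9). Since $\psi$ is $\lambda$-Lipschitz, integrating (9) along $d$ bounds the linearization error of $J_0$ by $\frac\Lambda2[d]^2$. The linearization error of $R$ equals $-\frac{h^2}2\sum_jK_jw_j^2$. This proves (10).

Finally, let $\theta=|w_{S^c}|+a|\nabla c(z)d|$. By (7), (3) and the Cauchy–Schwarz inequality,

$$[d]\le2aMh|w|+a|\nabla c(z)d|\le2aMh\sqrt{p+1}\,\|w\|_2+\theta.$$

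Hence $\Lambda[d]^2\le(K_*-1)h^2\|w\|_2^2+2\Lambda\theta^2$, which gives (11). In the last assertion, $w\ne0$ by (7). ∎

Taking $d=0$ in (8) shows that $c(\bar z)=0$ at every stationary point. Applying (8) to a small multiple of a critical direction $d$ then shows that $\nabla c(\bar z)d=0$.

By Lemma 2, $J$ lies strictly below its model along sparse steps with $\nabla c(z)d=0$. The next lemma shows that trial steps are sparse, apart from the controls that they send to a bound.

**Lemma 3.** *Let $d=(\xi,w)$ be a trial step at $(z,r)$, where $r\ge2a|c(z)|$. Then:*

*(a) $c(z)+\nabla c(z)d=0$.*

*(b) The set $S=\{j:w_j\ne0,\ |u_j+w_j|<1\}$ has at most $p+1$ elements.*

*(c) If $|w|<r$, then $\#F(u+w)\le\#\{l\ge1:g_l(x_N)+\nabla g_l(x_N)\xi_N=b_l\}$.*

*Proof.* For every $w$ with $|w|\le r$, (7) and (3) give $\|\xi^\circ\|_\infty\le r/2+a|c(z)|\le r$. So $d^\circ$ is feasible for (5) whenever also $u+w\in[-1,1]^n$, and (8) proves (a).

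The subproblem thus reduces to a problem in $w$ alone, over $\{|w|\le r,\ u+w\in[-1,1]^n\}$. Its objective is an affine function plus $\tau\sum_lP_l(\ell_l(w))$, where $\ell_l(w)=g_l(x_N)+\nabla g_l(x_N)\xi_N^\circ-b_l$ is affine. Since $w\mapsto d^\circ$ is affine and injective, $w$ is an extreme point of the solution set.

If $\#S\ge p+2$, there is $s\ne0$ supported in $S$ such that every $\ell_l$ is constant along $s$ and $\sum_j\operatorname{sign}(w_j)s_j=0$. For small $|t|$, the point $w+ts$ is feasible and the objective is affine in $t$. By optimality it is constant in $t$, which contradicts extremality. This proves (b).

If (c) fails, there is $s\ne0$ supported in $F(u+w)$ along which those $\ell_l$ that vanish at $w$ are constant. For small $|t|$, the other $\ell_l$ keep their signs and $w+ts$ is feasible. The same contradiction follows. ∎

Together the two lemmas give a discrete bang-bang principle for nonlinear dynamics. It holds for all weights satisfying (4).

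**Theorem 4.** *Every local minimizer $\bar z$ of $J$ on $Z$ satisfies (6), so at most $p$ of its controls are unsaturated. Moreover, $\bar z$ is sharp: there is $\gamma>0$ with $J(z)-J(\bar z)\ge\gamma\|z-\bar z\|$ for all $z\in Z$ near $\bar z$.*

*Proof.* Define

$$\delta(\bar u)=\min\big\{|\bar u_j-\varepsilon|:\ 1\le j\le n,\ \varepsilon=\pm1,\ \varepsilon\ne\bar u_j\big\}>0.\tag{12}$$

The point $\bar z$ is stationary, so $c(\bar z)=0$. Let $d$ be a trial step at $(\bar z,r)$ with $0<r<\delta(\bar u)$. No control that moves can end at a bound. By Lemma 3, $\nabla c(\bar z)d=0$ and $w$ has at most $p+1$ nonzero entries. If $d\ne0$, Lemma 2 gives, for $0<t\le1$,

$$J(\bar z+td)\le L(\bar z;td)+\tfrac12t^2\Theta(d)<J(\bar z),$$

which is impossible.

So $0$ is the only extreme point of the compact convex solution set of (5), and hence the only solution. Lemma 3(c) gives (6). There is no nonzero critical direction, so by compactness $J'(\bar z;d)\ge2\gamma\|d\|$ for all feasible directions and some $\gamma>0$. Convexity of the model and (10) give $J(\bar z+d)\ge J(\bar z)+2\gamma\|d\|-C\|d\|^2$. ∎

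The last step of this proof applies to any stationary point with no nonzero critical direction: every such point is a sharp local minimizer.

The term $R$ can create new stationary points, so we check that all of them are accurate for the original problem. Let $\bar K=\max_jK_j$, and let $L_0$ be the model of $J_0$.

**Proposition 5.** *Let $\bar z$ be stationary for $J$. There is $(\mu,\nu)\in\partial\psi(G(\bar z))$ such that the costate and switching function*

$$\pi_N=\nabla g(\bar x_N)^\top\mu,\qquad\pi_i=A_i^\top\pi_{i+1},\qquad\sigma=\big(h^{-1}B_i^\top\pi_{i+1}\big)_i\in\mathbb R^n$$

*satisfy $\bar u_j=-\operatorname{sign}\sigma_j$ whenever $|\sigma_j|>\bar Kh$. If $m=\#\{j:|\sigma_j|\le\bar Kh\}$, then*

$$J_0(\bar z)-\inf_{\bar z+d\in Z}L_0(\bar z;d)\le2m\bar Kh^2\le2n_uT\bar Kh.\tag{13}$$

*If $\bar z$ and $z^*$ are global minimizers of $J$ and $J_0$, respectively, then $J_0(\bar z)-J_0(z^*)\le\frac12\bar Kh^2\,\#F(u^*)$.*

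*Proof.* The optimality condition for the convex model gives $(\mu,\nu)\in\partial\psi(G(\bar z))$ with

$$(\mu,\nu)^\top\nabla G(\bar z)d+\nabla R(\bar u)w\ge0$$

for all feasible $d$. Since $\xi$ is free, $\nu_i=-\pi_{i+1}$ and $(\mu,\nu)^\top\nabla G(\bar z)d=h\sigma^\top w$. Thus $\sum_j(\sigma_j-hK_j\bar u_j)w_j\ge0$ for all feasible $w$, which gives the sign rule.

The subgradient inequality gives $L_0(\bar z;d)\ge J_0(\bar z)+h\sigma^\top w$. The terms $\sigma_jw_j$ with $|\sigma_j|>\bar Kh$ are nonnegative, and the other $m$ terms are at least $-2\bar Kh$. This proves (13). The last claim follows from $J_0(\bar z)\le J(\bar z)\le J_0(z^*)+R(u^*)$. ∎

For bounded weights, the first-order gap (13) is therefore always $O(h)$. It is $O(h^2)$ when $m$ stays bounded, as it does for finitely many transversal switches. If the dynamics and equality constraints are affine and the other $g_l$ are convex, then $L_0(\bar z;d)\le J_0(\bar z+d)$, and (13) also bounds $J_0(\bar z)-\min J_0$.

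## 4 Proof of Quadratic Convergence

Theorem 4 does not yet control the iterates, because a limit point is only known to be stationary. The third example of Section 2 shows that this gap is real for other trust regions. We begin with the standard subsequential result (compare [8, 14]). The compactness assumed in [7] holds automatically here.

**Lemma 6.** *The sublevel sets of $J$ in $Z$ are compact. `SCvx` either stops at a stationary point or produces an infinite sequence whose limit points are all stationary.*

*Proof.* Let $x(u)$ be the trajectory with zero defects. As in (7) and (8), we have $\|x-x(u)\|_\infty\le a|c(z)|$ and $J(z)\ge J(x(u),u)+(\lambda-\tau Ma)|c(z)|$. Since $u$ ranges over a compact set, the sublevel sets are compact. If $\Delta L=0$, the current point is stationary by convexity of the model.

Let $\bar z$ be nonstationary. There are $z'\in Z$ and $\epsilon>0$ such that $\|z'-z\|\le1$ and $L(z;z'-z)\le J(z)-\epsilon$ for all $z\in Z$ near $\bar z$. For these $z$, convexity gives $\Delta L\ge\epsilon\min(r,1)$. By (10), there is $\bar r>0$ such that all trial steps at these $z$ with $r\le\bar r$ are accepted.

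So each iteration ends after finitely many rejections. Moreover, if $k\ge1$ and $z^k$ is near $\bar z$, then $r^k\ge\min(r_l,\bar r/\alpha)$, and $J$ decreases by a fixed amount. This can happen only finitely often. ∎

Call a stationary point $\bar z$ *nondegenerate* if the control part of every critical direction is supported in $F(\bar u)$. This is a form of strict complementarity for the control bounds alone. It allows saddle points and failure of LICQ. The next lemma shows that, even so, $J$ grows sharply along any sequence on which the trial steps are short.

**Lemma 7.** *Let $\bar z$ be a nondegenerate stationary point, and let $z^k\to\bar z$ in $Z$ with $z^k\ne\bar z$. Suppose there are trial steps $d^k\to0$ at $z^k$ whose radii are bounded away from zero. Then $\bar z$ satisfies (6), and*

$$\liminf_k\frac{J(z^k)-J(\bar z)}{\|z^k-\bar z\|}>0.$$

*Proof.* Since $c(z^k)\to0$, Lemma 3(c) applies for large $k$. For large $k$ we also have $F(\bar u)\subseteq F(u^k+w^k)$, and every index counted on the right in Lemma 3(c) belongs to $I(\bar z)$. This proves (6), so $\#F(\bar u)\le p$.

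Let $t_k=\|z^k-\bar z\|$, and suppose the lower limit is not positive. Along a subsequence, $(z^k-\bar z)/t_k$ tends to a feasible direction $\tilde d=(\tilde\xi,\tilde w)$ with $\|\tilde d\|=1$ and $J'(\bar z;\tilde d)\le0$. So $\tilde d$ is critical, and $\tilde w$ is supported in $F(\bar u)$. Lemma 2 gives $\Theta(\tilde d)<0$.

The points $y^k=G(z^k)+\nabla G(z^k)d^k$ tend to $\bar y=G(\bar z)$. Since $\psi$ is a maximum of finitely many affine functions, $\psi'(y^k;\cdot)\le\psi'(\bar y;\cdot)$ for large $k$. Also, $\psi'(\bar y;\cdot)$ is $\lambda$-Lipschitz. By (9), the derivative of $L(z^k;\cdot)$ at $d^k$ in the direction $\tilde d$ is at most

$$
\begin{aligned}
\psi'(\bar y;\nabla G(z^k)\tilde d)+\nabla R(u^k)\tilde w
&\le J'(\bar z;\tilde d)+\Lambda[z^k-\bar z][\tilde d]-h^2\sum_jK_j(u^k_j-\bar u_j)\tilde w_j\\
&=t_k\big(\Theta(\tilde d)+o(1)\big).
\end{aligned}
$$

This is negative for large $k$. But $\tilde d$ is a feasible direction for (5) at $d^k$, since the trust region is inactive and $F(\bar u)\subseteq F(u^k+w^k)$. This contradicts the optimality of $d^k$. ∎

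To apply Lemma 7 we must exclude long steps and shrinking radii. We do so at a limit point with as few unsaturated controls as possible.

**Theorem 8.** *Suppose `SCvx` produces an infinite sequence whose limit points are nondegenerate. Then $z^k$ converges to a stationary point $\bar z$ satisfying (6), and*

$$\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2).$$

*Moreover, $\rho^k\to1$ and only finitely many trial steps are rejected.*

*Proof.* The values $J(z^k)$ decrease strictly to a limit $J^*$, which is the value of $J$ at every limit point. The acceptance test gives $\Delta L^k\to0$.

Choose a limit point $\bar z$ that minimizes $\#F(\bar u)$, and put $e^k=z^k-\bar z$. Then $e^k\ne0$, since $J(z^k)>J^*$. Steps 1–3 concern an arbitrary infinite index set $\mathcal K$ along which $e^k\to0$.

*Step 1: $d^k\to0$ along $\mathcal K$.* Otherwise $d^k\to\bar d=(\bar\xi,\bar w)\ne0$ along a subsequence. Then $\bar z+\bar d$ is a limit point. Also $L(\bar z;\bar d)=J^*$, so $\bar d$ is critical.

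By nondegeneracy, $\bar w$ is supported in $F(\bar u)$, and hence $F(\bar u+\bar w)\subseteq F(\bar u)$. The choice of $\bar z$ forces equality. So every $j$ with $\bar w_j\ne0$ satisfies $w^k_j\ne0$ and $|u_j^k+w_j^k|<1$ for large $k$.

Lemma 3 applies for large $k$, because $r^k\ge\|d^k\|$ and $c(z^k)\to0$. Thus $\bar w$ has at most $p+1$ nonzero entries. Lemma 2 gives $J(\bar z+\bar d)\le J^*+\frac12\Theta(\bar d)<J^*$, a contradiction.

*Step 2: the radii $r^k$ are bounded away from zero along $\mathcal K$.* Fix $0<\delta<\min(r_l,\delta(\bar u))$, with $\delta(\bar u)$ as in (12). Let $\hat d^k$, for $k$ in an infinite subset of $\mathcal K$, be trial steps at $z^k$ with $\|\hat d^k\|\le\delta$ and radii bounded away from zero. We claim that only finitely many are rejected. If not, pass to a subsequence on which all are rejected, and let $\Delta\hat L^k$ denote their predicted decreases.

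For large $k$, Lemma 3 applies; let $S$ be the set in its part (b). If $j\notin S$ and $\hat w_j^k\ne0$, then $u_j^k+\hat w_j^k$ equals $\pm1$ and lies within $\delta+\|e^k\|<\delta(\bar u)$ of $\bar u_j$. So it equals $\bar u_j$. Therefore $|\hat w^k_{S^c}|\le\|e^k\|$. In addition, $|\nabla c(z^k)\hat d^k|=|c(z^k)|=O(\|e^k\|)$. Rejection, (10) and (11) now give:

$$0\le(1-\rho_0)\Delta\hat L^k<J(z^k+\hat d^k)-L(z^k;\hat d^k)\le-\tfrac12h^2\|\hat w^k\|_2^2+O(\|e^k\|^2).$$

Hence $\Delta\hat L^k=O(\|e^k\|^2)$ and $\hat w^k\to0$. By (7), $\hat d^k\to0$. Lemma 7 then gives $\gamma>0$ with $J(z^k)-J^*\ge\gamma\|e^k\|$ for large $k$. The step $-e^k$ is eventually feasible for the subproblem, so by (10),

$$\Delta\hat L^k\ge J(z^k)-L(z^k;-e^k)\ge\gamma\|e^k\|-C\|e^k\|^2.\tag{14}$$

This contradicts $\Delta\hat L^k=O(\|e^k\|^2)$ and proves the claim.

Every iteration $k\ge1$ starts with a radius above $\delta$. It can reach $r^k\le\delta/\alpha$ only after a rejection at a radius in $(\delta/\alpha,\delta]$. By the claim, $r^k>\delta/\alpha$ for all large $k\in\mathcal K$.

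*Step 3: $\|e^{k+1}\|=O(\|e^k\|^2)$ along $\mathcal K$.* By Step 1, $e^{k+1}\to0$ along $\mathcal K$. So Steps 1 and 2 also hold for the index set $\mathcal K+1$. Lemma 7, applied to that set, gives (6) and a constant $\gamma>0$ such that, for large $k\in\mathcal K$,

$$
\begin{aligned}
\gamma\|e^{k+1}\|\le J(z^{k+1})-J^*&\le L(z^k;d^k)-J^*+C\|d^k\|^2\\
&\le L(z^k;-e^k)-J^*+C\|d^k\|^2\\
&\le3C\|e^k\|^2+2C\|e^{k+1}\|^2.
\end{aligned}
$$

Here we used (10), the feasibility of $-e^k$, and $d^k=e^{k+1}-e^k$. The last term can be absorbed on the left.

*Step 4: the whole sequence converges.* There is $\epsilon>0$ such that $\|e^k\|\le\epsilon$ implies $\|e^{k+1}\|\le\frac12\|e^k\|$. Otherwise we could select an index set $\mathcal K$ that violates Step 3. Some iterate lies within $\epsilon$ of $\bar z$, so $e^k\to0$ by induction. Step 3 with $\mathcal K=\mathbb N$ gives the quadratic rate.

*Step 5: the ratios.* Let $\hat d^k$ be the first trial step of iteration $k\ge1$. Its radius is at least $r_l$. These steps are bounded, by Lemma 3(a) and (7). Any limit point $\hat d$ of them satisfies $L(\bar z;\hat d)\le J^*$, so it is critical. By nondegeneracy and (6), it changes at most $p$ controls.

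If $\hat d\ne0$, then $J(\bar z+\hat d)<J^*$ by Lemma 2. Along the corresponding subsequence, the actual decrease has a positive limit and the predicted decrease tends to zero. Those steps would eventually be accepted and give $J(z^{k+1})<J^*$, which is impossible. Hence $\hat d^k\to0$, and the claim in Step 2 shows that $\hat d^k$ is accepted for all large $k$.

Finally, the bound (14) holds for $\Delta L^k$, while the model error is at most $C\|d^k\|^2=O(\|e^k\|^2)$. So $\rho^k\to1$. ∎

It remains to remove the nondegeneracy hypothesis by a choice of weights. Drusvyatskiy and Lewis [2] proved generic nondegeneracy under linear perturbations. We give a version for the weights $K$, using the parametrization of Minty [10].

We also use a consequence of the area formula and Lipschitz extension [4, Chapter 3]: under a Lipschitz map from a bounded subset of $\mathbb R^m$ to $\mathbb R^m$, almost every point has finitely many preimages.

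Let $E(u)=g(x_N(u))$ and $\Phi(u)=J_0(x(u),u)$. At $z=(x(u),u)$, every feasible direction with $\nabla c(z)d=0$ satisfies

$$J'(z;d)=\Phi'(u;w)-h^2\sum_jK_ju_jw_j.\tag{15}$$

Partition $[-1,1]^n$ into finitely many *strata*. In a stratum, the entries in some index set $D$ range over $(-1,1)\setminus\{0\}$, and each other entry is fixed at $-1$, $0$ or $1$.

**Lemma 9.** *For almost every $K\in[K_*,\infty)^n$, all stationary points of $J$ are nondegenerate.*

*Proof.* Fix a stratum $Q$ with free index set $D$. We first show that, for almost every $K_D$, the stationary controls in $Q$ lie in a countable set that depends on $K$ only through $K_D$. This is trivial if $D=\emptyset$. Otherwise, let

$$\Gamma=\{(u,s)\in Q\times\mathbb R^D:\ \Phi'(u;w)\ge s^\top w_D\text{ for all }w\text{ supported in }D\}.$$

The function $\Phi$ is a Lipschitz convex function of $E$, and $\nabla E$ is Lipschitz. So there is $\omega\ge0$ such that, on the box,

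$$\Phi(u')\ge\Phi(u)+\Phi'(u;u'-u)-\tfrac\omega2\|u'-u\|_2^2.$$

For $(u,s),(u',s')\in\Gamma$, adding two such inequalities gives $(s-s')^\top(u-u')_D\ge-\omega\|u-u'\|_2^2$. With $y=s+(\omega+1)u_D$, it follows that $\|u-u'\|_2\le\|y-y'\|_2$. Thus $u$ and $s$ are Lipschitz functions of $y$ on a set $Y\subseteq\mathbb R^D$.

Define $\kappa(y)=(s_j/(h^2u_j))_{j\in D}$. The set $Y$ is a countable union of bounded sets on which the $|u_j|$, $j\in D$, are bounded away from zero. On each of them $\kappa$ is Lipschitz. So $\kappa^{-1}(K_D)$ is countable for almost every $K_D$. By (15), every stationary control in $Q$ comes from a point of $\kappa^{-1}(K_D)$. This proves the assertion.

Let $\Sigma$ be the set of entries saturated on $Q$. If $\Sigma=\emptyset$, no stationary point over $Q$ is degenerate. Otherwise, a degenerate stationary point has a critical direction with $w_\Sigma\ne0$. Feasibility gives $u_jw_j=-|w_j|$ on $\Sigma$. Replacing $K$ by $K-t\mathbf 1_\Sigma$, with $t>0$, therefore lowers (15) by $th^2|w_\Sigma|$ and destroys stationarity.

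So on each line parallel to $\mathbf 1_\Sigma$, a given control is stationary and degenerate for at most one $K$. Since $K_D$ is constant on such a line, almost every such line contains only countably many weights with a degenerate stationary point over $Q$.

This set of weights is measurable. Indeed, it is the projection of the set of $(K,z,d)$ such that $u\in Q$, $z$ is stationary, $z+d\in Z$, $L(z;d)=J(z)$ and $w_\Sigma\ne0$. The latter set is locally closed and hence $\sigma$-compact. Fubini's theorem and a union over the strata finish the proof. ∎

We can now state the main result. Its hypotheses concern only the smoothness of the data and the parameters that the user selects.

**Theorem 10.** *Suppose Assumption 1 and (3) hold, and let $K_*$ be the mesh-independent constant in (4).*

*(a) For every $b\in\mathbb R^p$ and almost every $K\in[K_*,\infty)^n$, the following holds for all initial guesses in $Z$, all trust-region parameters, and all choices of trial steps. Either `SCvx` stops at a stationary point after finitely many subproblems, or its iterates converge Q-quadratically to a stationary point $\bar z$ that satisfies the dynamics and the binding requirement (6). In the second case, $\rho^k\to1$ and only finitely many steps are rejected.*

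*(b) For almost every $b$, and then for almost every $K$, every such limit $\bar z$ is a sharp local minimizer of $J$. Exactly $n_u(N-1)$ control bounds and terminal constraints are active at $\bar z$, and together with the dynamics they satisfy LICQ.*

*Proof.* Part (a) follows from Lemma 6, Theorem 8 and Lemma 9.

For (b), consider a stratum $Q$ and a nonempty set $I\subseteq\{1,\dots,p\}$ with $\#I\ge\#D$. The restriction of $E_I$ to $Q$ is a $C^1$ map into a space of at least the same dimension. By Sard's theorem, almost every $b_I$ is a regular value of it. Fix $b$ with this property for all such pairs $(Q,I)$.

Let $z=(x(u),u)$ satisfy (6). Write $F=F(u)$ and $I=I(z)$, and let $D$ be the free index set of the stratum containing $u$. If $I=\emptyset$, then $u$ is a vertex of the box, and the count and LICQ are clear. A nondegenerate stationary point of this kind has no nonzero critical direction.

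If $I\ne\emptyset$, then $\#D\le\#F\le\#I$. Regularity forces $D=F$ and $\#F=\#I$, and it makes the matrix $W=\partial E_I/\partial u_F$ invertible. This gives the exact count and LICQ. By the inverse function theorem there are only countably many such points $z$, and they do not depend on $K$.

At one of these points, parametrize the vectors $w$ supported in $F$ by $s=Ww_F$. Then (15) becomes

$$\sum_{l\in I}\big(\zeta_ls_l+\tau P_l(s_l)\big),\qquad\zeta=\zeta^0-h^2W^{-\top}(K_ju_j)_{j\in F},$$

where $\zeta^0$ does not depend on $K$. Since $u_j\ne0$ on $F$, the vector $\zeta$ is an invertible affine function of $K_F$. Hence, for almost every $K$, no $\zeta_l$ lies in $\{0,\tau,-\tau\}$ at any of the countably many points.

If the point is stationary, each summand is nonnegative, and it is then positive for $s_l\ne0$. If the point is also nondegenerate, it therefore has no nonzero critical direction. This applies to the limit $\bar z$, which is thus a sharp local minimizer. ∎

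**Remark 11.** One draw of independent uniform weights from $[K_*,2K_*]$ serves, with probability one, for all runs. The constant $K_*$ is conservative. As in [7, 8], a stationary point of the penalty function may violate the terminal constraints, and we do not claim to exclude this. Although constraints at every node are ruled out by the last example of Section 2, a smooth path constraint $s(x)\le0$ can be handled through the integral reformulation used by Elango et al. [3]. One appends the state $\dot y=\max(0,s(x))^2$ and the single terminal constraint $y(T)\le\epsilon$. Theorem 10(a) then applies for every $\epsilon\ge0$, since it needs only Lipschitz first derivatives and no constraint qualification.
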